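# Who Pays for Exploration in Convex Games with Asymmetric Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies repeated convex games in which some agents observe exact gradients and the others observe only noisy cost values. We ask how the cost of learning an equilibrium can be divided among the agents, when each is compared with its best response in every episode. The answer is determined by the cycles of the interaction graph. Up to subpolynomial factors, regrets $T^{a_1},\dots,T^{a_N}$ are jointly attainable if and only if every zeroth-order agent $i$ has $a_i\ge 1/2$ and every directed cycle through $i$ contains another agent $j$ with $a_j\ge q(1-a_i)$. Here $q=1$ for strongly monotone games with Lipschitz gradients, and $q=2$ for infinitely smooth convex games. In particular, a single zeroth-order agent can force polynomial regret on every other agent, even if they know their own costs exactly. For strongly monotone games, the whole region is attained without communication. For monotone games, we give a second communication-free method that attains the optimal trade-off whenever the first-order agents are to be favored.

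## I. Introduction

Convex games [1] model markets, routing, and other systems in which several agents minimize coupled costs. When the game is unknown, the agents must learn by playing it, and they rarely have the same information. Wang, Yi, Shen, Zavlanos, and Johansson [2] introduced a model of this asymmetry: first-order agents observe gradients, and zeroth-order agents observe cost values. They found that first-order agents keep their usual static regret bound, and they proposed fairness between the two types as a topic for future work.

Static regret compares an agent with one fixed action, so it can be small even if the agent never plays a best response. Dynamic regret compares the agent with its best response in each episode. It therefore measures that agent's share of the cost of being out of equilibrium. We ask which divisions of this cost are possible.

Most known rates concern symmetric feedback. With exact gradients, every agent can have logarithmic dynamic regret in smooth monotone games [3] and constant static regret in finite games [4]. With bandit feedback, the squared distance to equilibrium in strongly monotone games was bounded at rate $T^{-1/3}$ in [5] and at rate $T^{-1/2}$, up to logarithms, in [6], [7]. Monotone games are treated in [8]. Mixed oracles have been studied for saddle-point problems [9], [10], with one accuracy measure for the whole system.

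The side effects of exploration have been examined in other models. These include free riding in bandits [11], pricing by oblivious and informed sellers [12], and coupled exploration signals [13]. These works do not characterize the attainable vectors of individual regrets in convex games.

Our contributions are the following.

1. We prove that every cycle through a zeroth-order agent contains another agent that pays for its exploration. This holds for all algorithms, including centralized ones.
2. We prove that, apart from the single-agent $\sqrt T$ bound, cycles are the only obstruction. This determines all attainable regret exponents for every graph and every assignment of feedback types, both for smooth convex games and for strongly monotone games.
3. We give communication-free algorithms for strongly monotone and monotone games.
4. We show that the trade-off also holds locally, near every sufficiently smooth strongly monotone game with an interior equilibrium and nonzero coupling.

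The obstruction is easy to describe. Suppose agent $j$ always plays a best response, and add a multiple of its first-order condition to the cost of agent $i$. This changes the best response of $i$ but none of its observations. Hence $i$ can learn only when $j$ makes mistakes.

The closest earlier ideas are the lower bounds based on uninformative optimal actions in pricing [14], bandit optimization [15], and adaptive control [16]. Also close is the conflict between exploration and last-iterate convergence in matrix games [17]. Each of these concerns a single performance criterion. To our knowledge, the trade-off between different agents and its characterization by cycles are new.

Section II defines the problem, and Section III presents the algorithms. Sections IV and V treat convex and monotone games. Section VI gives examples, and Section VII concludes. All proofs are in the Appendix.

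## II. Problem Definition

There are $N\ge2$ agents, indexed by $\mathcal N=\mathcal N_z\cup\mathcal N_f$. Agent $i$ chooses $x_i\in\mathcal X_i\subset\mathbb R^d$ and has cost $\mathcal C_i(x)$, where $x\in\mathcal X=\prod_i\mathcal X_i$. The first two assumptions are those of [2].

**Assumption 1.** Each $\mathcal X_i$ is compact and convex, has diameter at most $D$, and contains the ball of radius $r$ about the origin. Each $\mathcal C_i$ is convex in $x_i$.

**Assumption 2.** Each $\mathcal C_i$ is bounded in absolute value by $U$ and is $L_0$-Lipschitz. Each $\nabla_i\mathcal C_i$ is $L_1$-Lipschitz.

Thus $F=(\nabla_i\mathcal C_i)_{i\in\mathcal N}$ is $L$-Lipschitz with $L=\sqrt NL_1$. The game is *$m$-strongly monotone*, for $m>0$, if
$$\langle F(x)-F(x'),x-x'\rangle\ge m\|x-x'\|^2\quad\text{for all }x,x'\in\mathcal X.$$
It is *monotone* if this holds with $m=0$. The next assumption is used only in the absence of strong monotonicity.

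**Assumption 3.** For an integer $s\ge1$, the costs have continuous derivatives up to order $s+1$, bounded by a known constant.

The *interaction graph* is a known directed graph on $\mathcal N$ without loops. The cost $\mathcal C_i$ may depend on $x_j$, $j\ne i$, only if $j\to i$ is an edge. The unrestricted setting of [2] is the complete graph. Cycles are directed and may have length two.

In episode $t=1,\dots,T$, the agents play $x_t$. A first-order agent $j\in\mathcal N_f$ observes $\nabla_j\mathcal C_j(x_t)$. A zeroth-order agent $i\in\mathcal N_z$ observes $\mathcal C_i(x_t)$ plus independent standard Gaussian noise. The theorems of [2] assume exact values, whereas our lower bounds require noise.

An algorithm may use the horizon, the graph, the feedback types, and the constants above. It is *communication-free* if each agent otherwise uses only a common clock and its own history. A *centralized* algorithm may pool all observations.

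The gap and the dynamic regret of agent $i$ are
$$\Delta_i(x)=\mathcal C_i(x)-\min_{u\in\mathcal X_i}\mathcal C_i(u,x_{-i}),\qquad \mathrm{DR}_i(T)=\mathbb E\sum_{t=1}^T\Delta_i(x_t).$$
Dynamic regret is an upper bound on expected static regret. The notation $O$ hides constants depending on $N$, $d$, and the class of games, and $\tilde O$ also hides powers of $\log T$.

We seek the budgets $B\in[1,T]^N$ that the regrets can meet simultaneously.

**Definition 1.** Let $q\in\{1,2\}$. The budgets are *$q$-admissible* if, for every $i\in\mathcal N_z$,

1. $B_i\ge\sqrt T$, and
2. every cycle through $i$ contains an agent $j\ne i$ with $B_j\ge(T/B_i)^q$.

The corresponding set of exponents is
$$\mathcal A_q=\Big\{a\in[0,1]^N:\ a_i\ge\tfrac12\ \text{ and }\max_{j\in\mathcal K\setminus\{i\}}a_j\ge q(1-a_i)\ \text{ for all }i\in\mathcal N_z\text{ and cycles }\mathcal K\ni i\Big\}.$$
A vector $a\in[0,1]^N$ is *attainable* for a class if, for every $\varepsilon>0$, some algorithm has $\mathrm{DR}_j(T)=O(T^{a_j+\varepsilon})$ for all $j$, uniformly over the class.

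## III. Asymmetric Learning Algorithms

Fix $q$-admissible budgets. For $i\in\mathcal N_z$, let
$$\epsilon_i=B_i/T,\qquad \mathcal S_i=\{j\ne i:B_j<\epsilon_i^{-q}\}.$$
The agents in $\mathcal S_i$ cannot afford to pay for the exploration of $i$. Let $\mathcal S_i^-$ consist of those that can reach $i$ by a path inside $\mathcal S_i\cup\{i\}$, and let $\mathcal S_i^+=\mathcal S_i\setminus\mathcal S_i^-$.

**Lemma 1.** (a) No edge leads from $\mathcal S_i^+\cup\{i\}$ to $\mathcal S_i^-\cup\{i\}$. (b) The zeroth-order agents can be ordered so that every zeroth-order member of $\mathcal S_i^-$ precedes $i$.

When $i$ explores, the agents in $\mathcal S_i^+$ can therefore react without affecting its measurements, and those in $\mathcal S_i^-$ are undisturbed. The remaining agents hold their actions and pay.

### A. Convex games

The first algorithm uses a coordinator and the confidence bounds of linear bandits [18].

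**Lemma 2.** Let Assumptions 1–3 hold. There are numbers $\Gamma=\tilde O(T^{2Nd/s})$ and $\beta=\tilde O(\sqrt\Gamma)$, both at least one, with the following property. Before episode $t$, one can form a model game $\tilde{\mathcal C}$ in the class and continuous widths $\nu_{j,t}\ge0$ such that:

1. $\nu_{j,t}$ depends only on the actions of $j$ and its in-neighbors.
2. $\sum_t\min\{1,\nu_{j,t}(x_t)^2\}\le2\Gamma$.
3. With probability at least $1-1/T$, in every episode and everywhere on $\mathcal X$,
$$|\mathcal C_i-\tilde{\mathcal C}_i|\le2\beta\nu_{i,t}+2T^{-2}\quad(i\in\mathcal N_z),$$
$$\|\nabla_j\mathcal C_j-\nabla_j\tilde{\mathcal C}_j\|_\infty\le4\nu_{j,t}/T+2T^{-2}\quad(j\in\mathcal N_f).$$

For polynomial costs of known degree, one can take $\Gamma=\tilde O(1)$.

> **Algorithm 1.** In each episode, set $\mathcal V=\mathcal N$ and construct a profile $x$ as follows.
>
> 1. Replace $x_{\mathcal V}$ by a Nash equilibrium of the model game among $\mathcal V$, with the other actions fixed.
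> 2. For each $i\in\mathcal V\cap\mathcal N_z$, let $x_i'$ minimize $\tilde{\mathcal C}_i(\cdot,x_{-i})-2\beta\nu_{i,t}(\cdot,x_{-i})$. Call $i$ *uncertain* if $\beta\nu_{i,t}(x_i',x_{-i})>\epsilon_i$.
> 3. If no agent is uncertain, play $x$. Otherwise, the first uncertain agent $i$ in the order of Lemma 1 becomes an *explorer*. Set $x_i\leftarrow x_i'$ and $\mathcal V\leftarrow\mathcal V\cap\mathcal S_i^+$, and return to step 1.

The equilibria exist by [1], and the loop ends because $\mathcal V$ shrinks. Testing a candidate by an optimistic deviation is a known device; see, e.g., [19]. The recursion on $\mathcal V$ is what controls who bears the cost.

### B. Strongly monotone games

Write $x=(z,y)$ for the zeroth- and first-order actions, and $F=(F_z,F_f)$ accordingly. Let $y(z)$ be the equilibrium of the first-order agents given $z$. Set
$$\ell=L(1+L/m),\qquad \gamma=m/\ell^2,\qquad \rho=(1+m^2/\ell^2)^{-1/2},$$
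$$\delta_k=\big(\tfrac{1+\rho}2\big)^k,\qquad K=\max\{1,\sqrt ND\}(1+\ell/m)^N.$$
*Gradient play* is the update $x_j\leftarrow\mathcal P(x_j-\gamma\nabla_j\mathcal C_j(x))$, where $\mathcal P$ denotes projection onto the relevant action set. For $q=1$, admissibility gives $\mathcal S_i\subseteq\mathcal N_f$.

> **Algorithm 2.** Start at any $z_0$. In epoch $k=0,1,\dots$:
>
> 1. The zeroth-order agents hold $z_k$. The others use gradient play for $O(\log T)$ episodes, enough to come within $T^{-2}$ of $y(z_k)$. Call the resulting profile $\bar x$.
> 2. Agent $i\in\mathcal N_z$ is *active* if $\delta_k^2\ge\epsilon_i$, and *retired* otherwise. If none is active, all agents hold $\bar x$ until the end.
> 3. Each active agent $i$ in turn runs an *experiment*, starting from $\bar x$. It applies the bandit routine of Appendix D to
> $$\Phi_i(u)=\mathcal C_i(u,\bar x_{-i})+\|u-z_{k,i}\|^2/(2\gamma)$$
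> on $\{u\in\mathcal X_i:\|u-z_{k,i}\|\le2K\delta_k\}$, repeating each query $\lceil\delta_k^{-2}\rceil$ times. Meanwhile, $\mathcal S_i^+$ continues gradient play and everyone else holds.
> 4. Each active agent takes the mean of its queries as $z_{k+1,i}$. Retired agents keep their actions.

### C. Monotone games

The third algorithm ignores the graph. Rescale the costs so that $L=1$. Given $\epsilon\in[T^{-1/3},1]$, put $\eta=1/(\epsilon^2T)\le\epsilon$, and round both numbers down to powers of two. The algorithm works with
$$G(x)=F(x)+\big(\lambda(z-c_z),\ \mu(y-c_y)\big).\tag{1}$$

> **Algorithm 3.** Start with $\lambda=\mu=\epsilon$ and any $x=c\in\mathcal X$. Repeat the following *level*.
>
> 1. Put $\alpha=\sqrt{\lambda\mu}/8$, and iterate $O(\alpha^{-1}\log T)$ times:
> $$\tilde z=\mathcal P\big(z-\tfrac\alpha\lambda\hat G_z(z,y)\big),\qquad \tilde y=\mathcal P\big(y-\tfrac\alpha\mu G_f(\tilde z,\tilde y)\big),$$
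> $$z\leftarrow\mathcal P\big(z-\tfrac\alpha\lambda\hat G_z(\tilde z,\tilde y)\big),\qquad y\leftarrow\tilde y.$$
> 2. *Phase one*, until $\mu$ first equals $\eta$: set $c_z\leftarrow(c_z+z)/2$ and $(\lambda,\mu)\leftarrow(2\lambda,\mu/2)$.
> 3. *Phase two*, thereafter and while $\lambda\mu<1$: set $c\leftarrow(c+x)/2$ and $(\lambda,\mu)\leftarrow(2\lambda,2\mu)$.
>
> One of the two updates is made after each level. When neither applies, fix $z$, solve $y=\mathcal P(y-G_f(z,y))$, and hold this profile until the end.

Appendix E gives the finite-difference estimates $\hat G_z$ and a communication-free solver for the implicit steps. Moving the anchor while doubling its weight is recursive regularization [20], [21]. Step 1 is a block extragradient step in the spirit of [22]. The ingredient specific to our problem is phase one, which moves the two weights in opposite directions and keeps their product fixed.

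## IV. Regret Results for Convex Games

We begin with the lower bound, which covers both classes of games.

**Theorem 1.** Fix any graph and feedback types, and let $\mathcal X_j=[-1,1]^d$. There are families $\mathfrak F_1,\mathfrak F_2$ of quadratic convex games on this graph, with coefficients bounded by an absolute constant, for which the following holds. The games in $\mathfrak F_1$ are $2N^{-2}$-strongly monotone. If a possibly centralized algorithm has $\mathrm{DR}_j(T)\le B_j$ for all $j$ throughout $\mathfrak F_q$, then for every $i\in\mathcal N_z$ and every cycle $\mathcal K\ni i$,
$$B_i\ge\frac{\sqrt T}{32},\qquad b:=\max_{j\in\mathcal K\setminus\{i\}}B_j\ge\frac1{2^{15}N^2}\Big(\frac T{B_i}\Big)^q.$$
The first inequality does not require a cycle. For $q=1$, there is also a game in which the expected *static* regret of $i$ is at least $T/(128N^2b)-N^2b$.

The proof compares games that differ only in $\mathcal C_i$, so the other agents gain nothing from knowing their own costs. By the last assertion, bounded dynamic regret for the rest of a cycle is incompatible with no-regret learning for $i$, even in the sense of [2].

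**Theorem 2.** Let Assumptions 1–3 hold, and let $B$ be $2$-admissible. Then Algorithm 1 achieves
$$\mathrm{DR}_j(T)=\tilde O\big(T^{4Nd/s}B_j\big)\quad\text{for all }j\in\mathcal N.$$
For polynomial costs of known degree, it achieves $\mathrm{DR}_j(T)=\tilde O(B_j)$.

Taking $B_j=T^{a_j}$ and letting $s$ grow, we obtain the following from Theorems 1 and 2.

**Corollary 1.** For any class that contains $\mathfrak F_2$ and satisfies Assumptions 1–3 for every $s$, the set of attainable exponents is exactly $\mathcal A_2$.

No monotonicity is needed. For example, all agents can have exponent $1/2$ if and only if no zeroth-order agent lies on a cycle. Otherwise, the best common exponent is $2/3$.

The hard games for cycles of length two are monotone. If every edge has a reverse edge, the constraints from these cycles imply all the other cycle constraints. On such graphs, $\mathcal A_2$ is therefore also the exact region for infinitely smooth monotone games.

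## V. Regret Results for Strongly Monotone and Monotone Games

Under strong monotonicity, neither higher smoothness nor a coordinator is needed.

**Theorem 3.** Suppose that the game is $m$-strongly monotone and Assumptions 1–2 hold. If $B$ is $1$-admissible, then the communication-free Algorithm 2 achieves
$$\mathrm{DR}_j(T)=\tilde O(B_j)\quad\text{for all }j\in\mathcal N.$$
Consequently, for any such class containing $\mathfrak F_1$, the set of attainable exponents is exactly $\mathcal A_1$, with or without communication.

*Proof sketch.* An experiment at radius $\delta$ lasts $\tilde O(\delta^{-4})$ episodes. An agent that holds its action loses $O(\delta^2)$ per episode, and hence $\tilde O(\delta^{-2})$ in total. An agent that tracks the experiment loses $O(\delta^2)$ only once per query. There are $\tilde O(\delta^{-2})$ queries, so its total loss is $\tilde O(1)$. Lemma 1 ensures that tracking does not bias the experiment. The full proof is in Appendix D. ∎

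Without curvature, a first-order agent may be indifferent among many actions at equilibrium. To keep its gap below $\eta$, the zeroth-order agents may have to position themselves to precision $\eta$. This can be far smaller than the statistical error $\epsilon$ of their gradient estimates. Algorithm 3 achieves this without messages.

**Theorem 4.** Suppose that the game is monotone and Assumptions 1–2 hold. Suppose also that Assumption 3 holds for the derivatives of $\mathcal C_i$ in $x_i$, for $i\in\mathcal N_z$. For every $\epsilon\in[T^{-1/3},1]$, the communication-free Algorithm 3 achieves
$$\mathrm{DR}_j(T)=\tilde O(\epsilon^{-2-2/s})\quad(j\in\mathcal N_f),$$
$$\mathrm{DR}_i(T)=\tilde O(\epsilon T+\epsilon^{-2-2/s})\quad(i\in\mathcal N_z).$$
The term $2/s$ can be dropped if each zeroth-order cost is a polynomial of known degree in that agent's own action.

On the complete graph, and as $s\to\infty$, this attains every point of $\mathcal A_2$ whose zeroth-order exponents are at least $2/3$. Indeed, take $\epsilon=T^{a-1}$, where $a$ is the smallest of those exponents.

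## VI. Examples

### A. Fully coupled markets

Consider the complete graph with both types present, and give the two types common exponents $a_z$ and $a_f$. The regions are as follows.

| Class | One zeroth-order agent | Two or more |
|---|---|---|
| Strongly monotone | $a_z\ge\frac12,\ \ a_z+a_f\ge1$ | $a_z\ge\frac12,\ \ a_z+a_f\ge1$ |
| Infinitely smooth, convex or monotone | $2a_z+a_f\ge2$ | $a_z\ge\frac23,\ \ 2a_z+a_f\ge2$ |

The exponents thus do not vary gradually with the number of zeroth-order agents. The first such agent already constrains everyone. Nor is the effect confined to specially constructed games.

**Theorem 5.** Consider a strongly monotone game on the complete graph with $C^3$ costs and an interior equilibrium $x^*$. Suppose that $i\in\mathcal N_z$, $j\ne i$, and $\nabla_i\nabla_j\mathcal C_j(x^*)\ne0$. There are a $C^2$ function $h$ and constants $\theta_0,c>0$ such that replacing $\mathcal C_i$ by $\mathcal C_i+\theta h$ preserves strong monotonicity for $|\theta|\le\theta_0$. Any algorithm that meets budgets $B\in[1,cT]^N$ on all these games satisfies $B_iB_j\ge cT$.

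The ten-firm Cournot market of [2] satisfies the coupling condition for every pair of firms. Suppose one firm learns from noisy costs with regret $O(\sqrt T)$. Then each of the other nine has regret $\Omega(\sqrt T)$ in some nearby game. This presumes that the firm does not know the parametric form of its cost.

### B. Sparse networks

Let $\mathcal S\subseteq\mathcal N_f$ be a set of agents that we wish to spare in a strongly monotone game. Theorems 1 and 3 give a dichotomy.

- If no cycle consists of one zeroth-order agent and members of $\mathcal S$, then $\mathcal S$ can have regret $\tilde O(1)$ while all others have $\tilde O(\sqrt T)$.
- If there is such a cycle, then regret $\tilde O(1)$ on $\mathcal S$ forces regret $T/\operatorname{polylog}T$ on its zeroth-order agent.

Suppose there is a single zeroth-order agent $i$. By Menger's theorem, the least number of other agents that must pay equals the largest number of cycles through $i$ that share no other vertex. One agent suffices on a directed ring, and all $N-1$ are needed on the complete graph.

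## VII. Conclusion

We determined how dynamic regret can be divided among first- and zeroth-order agents in smooth convex games and in strongly monotone games. Every cycle through a zeroth-order agent must contain an agent that pays for its exploration, and curvature determines the price.

Several questions remain open. Algorithm 1 uses a coordinator and is not computationally efficient. We have not determined the region for monotone games under Assumptions 1–2 alone, or on general directed graphs. We have also not optimized the logarithmic factors or the dependence on $N$ and $d$.

## Appendix

In the upper bounds we may assume that $T$ exceeds a constant. A schedule longer than $T$ is truncated, which cannot increase regret because gaps are nonnegative. An event of probability $O(1/T)$ contributes $O(1)$ to each regret.

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* (a) An edge from $j\in\mathcal S_i^+$ to $\mathcal S_i^-\cup\{i\}$ would put $j$ in $\mathcal S_i^-$. An edge from $i$ to $\mathcal S_i^-$ would give a cycle through $i$ inside $\mathcal S_i\cup\{i\}$, contrary to admissibility.

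(b) It suffices to show that the relation $j\in\mathcal S_i^-$ is acyclic on $\mathcal N_z$. Suppose that $i_{l+1}\in\mathcal S_{i_l}^-$ for a cyclic sequence $i_1,\dots,i_k$. The defining paths form a closed walk, and each of its vertices has budget less than $\max_l\epsilon_{i_l}^{-q}$. If $i$ attains this maximum, the walk contains a cycle through $i$ inside $\mathcal S_i\cup\{i\}$. This is a contradiction. ∎

*Lemma 2.* Call $\mathcal C_j$ a *target* if $j\in\mathcal N_z$. If $j\in\mathcal N_f$, call each coordinate of $\nabla_j\mathcal C_j$ a target.

On the action space of $j$ and its in-neighbors, take a continuous partition of unity with $O(\varsigma^{-Nd})$ pieces of diameter at most $\varsigma$. Multiply each piece by the monomials of degree at most $s$, centered in its support. Take $\varsigma$ to be a small constant times $T^{-2/s}$. After scaling, we obtain a continuous feature map $\phi$ of dimension $p=O(T^{2Nd/s})$ with $\|\phi\|\le1$.

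By Taylor's theorem, each target is uniformly within $T^{-2}$ of some $\langle w,\phi\rangle$ with $\|w\|\le W=O(\sqrt p)$. For polynomial costs, the monomials alone suffice and $p=O(1)$. We take $W\ge1$.

Write $\phi_t=\phi(x_t)$, and define
$$\Sigma_t=(WT)^{-2}I+\sum_{\tau<t}\phi_\tau\phi_\tau^\top,\qquad \nu_{j,t}=\|\phi\|_{\Sigma_t^{-1}},\qquad \Gamma=p\log(1+W^2T^3).$$
Then
$$\sum_t\log\big(1+\nu_{j,t}(x_t)^2\big)=\log\frac{\det\Sigma_{T+1}}{\det\Sigma_1}\le\Gamma,$$
which gives property 2.

Let $\hat w_t$ be the ridge estimate with Gram matrix $\Sigma_t$, and let $\xi_\tau$ be the observation noise. Separating regularization, approximation error, and noise gives
$$\|\hat w_t-w\|_{\Sigma_t}\le T^{-1}+T^{-3/2}+\Big\|\sum_{\tau<t}\xi_\tau\phi_\tau\Big\|_{\Sigma_t^{-1}}.$$
The last term vanishes for a first-order agent. For conditionally $1$-subgaussian noise, [18, Theorem 1] states that, with probability at least $1-\delta$, its square is at most $\log(\det\Sigma_t/\det\Sigma_1)+2\log(1/\delta)$ for all $t$.

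Take $\delta=1/(NT)$ and $\beta=2+\sqrt{\Gamma+2\log(NT)}$. With probability at least $1-1/T$, every zeroth-order target is within $\beta\nu_{j,t}+T^{-2}$ of its estimate. Every first-order target is within $2\nu_{j,t}/T+T^{-2}$ of its estimate. Choose as the model any game in the class satisfying these bounds, or an arbitrary game in the class if there is none. The triangle inequality gives property 3. ∎

### B. Proofs of Theorems 1 and 5

**Lemma 3.** Consider two games that differ only in the cost $\mathcal C_i^\pm=\mathcal C_i\pm\theta h$ of an agent $i\in\mathcal N_z$. Let $f^\pm\ge0$ satisfy $f^++f^-\ge\kappa$ on a set $\mathcal O\subseteq\mathcal X$. Suppose that
$$\theta^2\,\mathbb E^+\sum_th(x_t)^2\le\tfrac14,\qquad \mathbb E^+\#\{t:x_t\notin\mathcal O\}\le\tfrac T4.$$
Then $\max_\pm\mathbb E^\pm\sum_tf^\pm(x_t)\ge\kappa T/8$.

*Proof.* By the chain rule, the relative entropy between the two laws of the complete history is $2\theta^2\mathbb E^+\sum_th(x_t)^2\le1/2$. By Pinsker's inequality, the measure $\min(\mathbb P^+,\mathbb P^-)$ has mass at least $1/2$. Integrating $\sum_t(f^++f^-)(x_t)$ against it shows that the two expectations sum to at least $\kappa(T/2-T/4)$. ∎

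*Theorem 1.* We take $d=1$. For larger $d$, add half the squared norm of each agent's remaining coordinates to its cost. This preserves all inequalities below. Agents whose costs are not specified have cost $x_j^2/2$. The family $\mathfrak F_q$ consists of the games in Steps 1 and 2, with $0\le\theta\le1/2$.

**Step 1: one agent.** This is the argument of [15]. Let $\mathcal C_i^\pm=x_i^2/2\pm\theta x_i$ with $\theta^2=1/(4\sqrt T)$. Then $\Delta_i^\pm=(x_i\pm\theta)^2/2$, so $\Delta_i^++\Delta_i^-\ge\theta^2$. If $B_i\le\sqrt T/8$, then
$$\mathbb E^+\sum_tx_{i,t}^2\le4B_i+2\theta^2T\le\sqrt T.$$
Lemma 3 then gives $B_i\ge\sqrt T/32$, so this bound holds in either case.

**Step 2: the games on a cycle.** Let the cycle be $i=j_0\to j_1\to\dots\to j_k\to i$, and write $w_l=x_{j_l}$. Define $h=w_k-w_0$ and
$$\mathcal C_{j_l}=\tfrac12(w_l-w_{l-1})^2\quad(1\le l\le k),\qquad \mathcal C_i^\pm=\tfrac{2-q}2w_0^2+w_0w_k\pm\theta h.$$
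For $q=1$, the quadratic form of the Jacobian of $F$ on the cycle is
$$Q(v)=\tfrac12(v_0+v_k)^2+\tfrac12\sum_{l=1}^k(v_l-v_{l-1})^2.$$
Each $2v_l$ is a signed sum of the $k+1$ expressions in parentheses. Hence $4v_l^2\le2(k+1)Q(v)$, and $Q(v)\ge2\|v\|^2/N^2$. For $q=2$ and $k=1$, the form is $v_1^2$, so that game is monotone.

Cauchy–Schwarz gives $h^2\le2k\sum_{l\ge1}\Delta_{j_l}$. Therefore
$$\mathbb E^\pm\sum_th(x_t)^2\le2N^2b.\tag{2}$$
Set $\theta^2=1/(8N^2b)$, so that $\theta\le1/4$, and let $\mathcal O=\{|h|\le1/2\}$.

**Step 3: $\Delta_i^++\Delta_i^-\ge\theta^{2/q}$ on $\mathcal O$.** For $q=2$,
$$\Delta_i^++\Delta_i^-=2w_k^2-2hw_k+2\max\{|w_k|,\theta\}\ge\theta.$$
For $q=1$, the best responses are $\mathcal P(\pm\theta-w_k)$, and each gap is at least half the squared distance to the best response. If $|w_k|\le3/4$, the two responses are $2\theta$ apart, and the gaps sum to at least $\theta^2$. Otherwise, $w_0$ has the sign of $w_k$, while both responses have the opposite sign and magnitude at least $1/2$. The sum is then at least $1/4\ge\theta^2$.

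**Step 4: the trade-off.** Suppose $b\le T/(32N^2)$. By (2), the expected number of episodes outside $\mathcal O$ is at most $8N^2b\le T/4$. Lemma 3 gives $B_i\ge\theta^{2/q}T/8$, and hence $b\ge(T/B_i)^q/(512N^2)$. If instead $b>T/(32N^2)$, the claim follows from Step 1, which gives $(T/B_i)^q\le1024T$.

**Step 5: static regret.** Let $q=1$, and put $u_\pm=w_0\mp\theta/2$. Then
$$f^\pm:=\mathcal C_i^\pm(w_0,w_k)-\mathcal C_i^\pm(\pm\theta/2,w_k)+\tfrac12h^2=\tfrac32u_\pm^2+hu_\pm+\tfrac12h^2\ge u_\pm^2.$$
Apply Lemma 3 with $\mathcal O=\mathcal X$ and $\kappa=\theta^2/2$, and subtract half the bound (2). In one of the games, the regret against the fixed action $\pm\theta/2$ is at least $T/(128N^2b)-N^2b$. ∎

*Theorem 5.* Choose $v$ so that $\langle v,\nabla_j\mathcal C_j\rangle$ has nonzero gradient in $x_i$ at $x^*$. Let $\chi$ be a smooth cutoff that is supported in the interior of $\mathcal X$ and equals one near $x^*$. Set
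$$h=\chi\,\langle v,\nabla_j\mathcal C_j\rangle.$$
Since $h$ is $C^2$, strong monotonicity persists for small $|\theta|$.

On the support of $\chi$, a gradient step with a small fixed step size is feasible. Each agent's gap there is therefore at least a constant times its squared gradient norm, uniformly in small $\theta$. It follows that $h^2\le c_1\Delta_j$ everywhere. It also follows that $\Delta_i^++\Delta_i^-\ge c_2\theta^2$ on an open neighborhood $\mathcal O$ of $x^*$, since the two gradients differ by $2\theta\nabla_ih$.

By compactness and uniqueness of the equilibrium, the sum of all gaps is at least some $c_3>0$ outside $\mathcal O$, again uniformly in small $\theta$. Take
$$\theta^2=\min\{\theta_0^2,\,1/(4c_1)\}/B_j,\qquad c\le c_3/(4N).$$
Lemma 3 gives $B_i\ge c_2\theta^2T/8$, which proves the claim after decreasing $c$. ∎

### C. Proof of Theorem 2

Work on the event of Lemma 2. We first bound the gap of a zeroth-order agent at step 2 of the algorithm. Suppress $x_{-i}$, and write $\nu=\nu_{i,t}$. The definition of $x_i'$ gives
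$$\min_u\mathcal C_i(u)\ge\tilde{\mathcal C}_i(x_i')-2\beta\nu(x_i')-2T^{-2}.$$
Since $x_i$ minimizes the model cost, $\tilde{\mathcal C}_i(x_i)\le\tilde{\mathcal C}_i(x_i')$. The minimality of $x_i'$ then implies $\nu(x_i)\le\nu(x_i')$. Consequently,
$$\max\{\Delta_i(x_i),\Delta_i(x_i')\}\le4\beta\nu(x_i')+4T^{-2}.\tag{3}$$

We claim that, at the profile finally played, every agent $j$ is in one of three states.

- **Exploring:** it plays $x_j'$, and its in-neighbors have not moved since $x_j'$ was computed.
- **Settled:** it plays a model best response and, if zeroth-order, is not uncertain.
- **Paying:** $B_j\ge\epsilon_i^{-2}$ for some explorer $i$ of this episode.

The agents in the final set $\mathcal V$ are settled. Consider an agent $j$ removed from $\mathcal V$ when $i$ becomes an explorer. From that moment, only actions in $\mathcal S_i^+\cup\{i\}$ change.

If $j=i$, it is exploring by Lemma 1(a). If $j\in\mathcal S_i^-$, it was not uncertain by Lemma 1(b), and its in-neighbors do not move by Lemma 1(a). It is therefore settled. In the remaining case $j\notin\mathcal S_i\cup\{i\}$, so it is paying. This proves the claim, and we now sum the gaps in each state.

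*Exploring.* By (3) and boundedness, the gap is $O(\beta\min\{1,\nu_{j,t}(x_t)\}+T^{-2})$. By Cauchy–Schwarz and Lemma 2, the total is $O(\beta\sqrt{\Gamma T})=\tilde O(\Gamma B_j)$.

*Paying.* Whenever $i$ explores, $\nu_{i,t}(x_t)>\epsilon_i/\beta$. This happens at most $2\Gamma\beta^2\epsilon_i^{-2}$ times. Summing over the explorers for which $j$ pays gives $\tilde O(\Gamma^2B_j)$.

*Settled.* By (3), a zeroth-order agent loses at most $4\epsilon_j+4T^{-2}$ per episode, and hence $O(B_j)$ in total. For a first-order agent, convexity and optimality in the model give
$$\Delta_j(x_t)\le D\,\|\nabla_j\mathcal C_j(x_t)-\nabla_j\tilde{\mathcal C}_j(x_t)\|.$$
This is $O(1/T)$ unless $\nu_{j,t}(x_t)>1$, which happens at most $2\Gamma$ times.

Thus $\mathrm{DR}_j(T)=\tilde O(\Gamma^2B_j)$. ∎

### D. Proof of Theorem 3

We say that $w^*$ *solves* an operator $H$ on a convex set if $\langle H(w^*),w-w^*\rangle\ge0$ throughout that set.

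**Step 1: four estimates.** Each cost is $m$-strongly convex in its own action.

(i) If $x_j$ minimizes $\mathcal C_j(\cdot,x_{-j})+\langle e,\cdot\rangle$, then strong convexity gives $\Delta_j(x)\le\|e\|^2/(2m)$.

(ii) The function $\sqrt{\Delta_j}$ is $L/\sqrt{2m}$-Lipschitz in $x_{-j}$. To see this, let $u^*$ be the best response and $\Delta$ the gap, so that $\|x_j-u^*\|\le\sqrt{2\Delta/m}$. If the others move a distance $\delta$, the gain from deviating to $u$ is at most
$$\Delta-\tfrac m2\|u-u^*\|^2+L\delta\big(\|u-u^*\|+\sqrt{2\Delta/m}\big)\le\big(\sqrt\Delta+L\delta/\sqrt{2m}\big)^2.$$

(iii) The equilibrium of any group is $L/m$-Lipschitz in the outside actions, as follows by adding the two optimality conditions. The same conditions give $\langle F_f(x)-F_f(x'),y-y'\rangle\le0$ when $y=y(z)$ and $y'=y(z')$. Hence the reduced operator $z\mapsto F_z(z,y(z))$ is $m$-strongly monotone and $\ell$-Lipschitz.

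(iv) Let $w^*$ solve an $m$-strongly monotone operator $H$. Suppose that $w^+=\mathcal P(w-\gamma v)$ and $\|v-H(w^+)\|\le\ell\|w^+-w\|$. The projection inequality gives
$$(1+2\gamma m)\|w^+-w^*\|^2\le\|w-w^*\|^2-\|w^+-w\|^2+2\gamma\ell\|w^+-w\|\,\|w^+-w^*\|.$$
By Young's inequality, $\|w^+-w^*\|\le\rho\|w-w^*\|$.

In particular, gradient play by any group contracts toward that group's equilibrium. Applying (i) with $e=v-H(w^+)+(w^+-w)/\gamma$ shows that its gaps after a step are $O(\|w-w^*\|^2)$.

**Step 2: the bandit routine.** We use the following result [23, Theorem 2]. Let $f$ be a convex function from a convex body in $\mathbb R^d$ to $[0,1]$. Suppose it is observed with conditionally centered noise $\xi$ satisfying $\mathbb Ee^{\xi^2}\le2$. There is an algorithm whose regret over $M$ queries is at most $\operatorname{poly}(d)\sqrt M\operatorname{polylog}(M,d,1/\delta)$ with probability at least $1-\delta$.

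By Lemma 1(a), the cost function of $i$ does not change during its experiment. The oscillation of $\Phi_i$ on the search set is $O(\delta_k)$. The agent first spends $\tilde O(\delta_k^{-2})$ episodes estimating $\mathcal C_i(\bar x)$ to accuracy $\delta_k$, with failure probability $T^{-2}$. It subtracts this estimate from $\Phi_i$, divides by a large constant times $\delta_k$, and adds $1/2$. With each query averaged over its repetitions, the cited result applies.

Fix a constant $\kappa>0$ with $4\gamma\kappa N\le(1-\rho)^2/4$. Then $M_k=\tilde O(\delta_k^{-2})$ queries $u_\tau$ suffice for
$$\frac1{M_k}\sum_\tau\Phi_i(u_\tau)-\min\Phi_i\le\kappa\delta_k^2,\tag{4}$$
where the minimum is over the search set and the failure probability is $O(T^{-2})$. Each experiment lasts $\tilde O(\delta_k^{-4})$ episodes. There are $O(\log T)$ experiments, and we assume that all succeed.

Let $x^k=(z_k,y(z_k))$. Replacing $\bar x$ by $x^k$ changes $\Phi_i$ by at most $L_0T^{-2}$. Since $\delta_k^2\ge T^{-1/2}$ in every experiment, (4) remains true with $2\kappa$ in place of $\kappa$. We use this version below.

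**Step 3: progress.** Let $z_k^\circ$ solve the reduced operator on the active coordinates, with the retired coordinates fixed at their current values. We prove by induction that
$$\|z_k-z_k^\circ\|\le\max\{1,\sqrt ND\}\,(1+\ell/m)^{\#\text{retired}}\,\delta_k\le K\delta_k.\tag{5}$$
This is clear for $k=0$. For active $i$, let $z_i^+$ minimize $\Phi_i$ on all of $\mathcal X_i$. Then
$$z_i^+=\mathcal P\big(z_{k,i}-\gamma\nabla_i\mathcal C_i(z_i^+,x^k_{-i})\big).$$
By (iii), estimate (iv) applies to the reduced operator. Thus $\|z^+-z_k^\circ\|\le\rho\|z_k-z_k^\circ\|$, and $z_i^+$ lies in the search set.

Strong convexity of $\Phi_i$, Jensen's inequality, and (4) give
$$\|z_{k+1}-z^+\|\le\sqrt{4\gamma\kappa N}\,\delta_k\le\tfrac{1-\rho}2\delta_k.$$
This proves (5) at $k+1$ if nobody retires. If some agents retire, the solution on the remaining coordinates moves by at most $(\ell/m)\|z_{k+1}-z_k^\circ\|$. The extra factor in (5) covers this.

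By (i), $\min\Phi_i\le\min_u\mathcal C_i(u,x^k_{-i})+O(\delta_k^2)$. By (4), the average gap of $i$ during its experiment is therefore $O(\delta_k^2)$. By convexity and (ii), $\Delta_i(x^{k+1})=O(\delta_k^2)$ as well. Hence every active agent has gap $O(\delta_k^2)$ at $x^k$; for $k=0$ this is trivial.

**Step 4: regret.** Consider an experiment of $i$ in epoch $k$. By (iii), the equilibrium of $\mathcal S_i^+$ stays within $O(\delta_k)$ of the group's starting position. By (iv), so do its iterates. There are four cases.

- An agent in $\mathcal S_i^-$ has gap $O(T^{-2})$ throughout, by Lemma 1(a).
- An agent in $\mathcal S_i^+$ has gap $O(\delta_k^2)$ when the query changes, by (ii) and (iv). Its later gaps during that query decay geometrically from this order. Its total loss is $O(M_k\delta_k^2)=\tilde O(1)$.
- Agent $i$ loses $\tilde O(\delta_k^{-2})=\tilde O(T/B_i)=\tilde O(B_i)$.
- Any other agent $j$ that is not retired has gap $O(\delta_k^2)$, by (ii). Since $j\notin\mathcal S_i$, it loses $\tilde O(T/B_i)=\tilde O(B_j)$.

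A retired agent $j$ has gap $O(\epsilon_j)$ at retirement. The later radii form a geometric series, so all later experiment profiles and the final profile are within $O(\sqrt{\epsilon_j})$ of that point. By (ii), it loses $O(\epsilon_jT)=O(B_j)$ over these episodes.

Finally, step 1 of the algorithm occupies $O(\log^2T)$ episodes in total, and first-order gaps at the final profile are $O(T^{-2})$. Summing over the experiments proves the upper bound. Theorem 1 gives the converse. ∎

### E. Proof of Theorem 4

We repeatedly use a consequence of convexity. If $x$ solves $F+g$ for a constant vector $g$, then
$$\Delta_j(x)\le D\|g_j\|.\tag{6}$$
The same holds within a group of agents when the others are fixed. Also, each $\Delta_j$ is $2L_0$-Lipschitz. Put $\bar D=\sqrt ND$.

**Step 1: gradient estimates.** To estimate $\nabla_i\mathcal C_i(x)$, the other agents hold their actions. For each $v\in\{0,re_1,\dots,re_d\}$, agent $i$ samples
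$$\tau\mapsto\mathcal C_i\big(x_i+\tau(v-x_i),x_{-i}\big)$$
at $s+1$ equally spaced points of $[0,\varsigma]$. The derivative at zero of the interpolating polynomial estimates $\langle\nabla_i\mathcal C_i(x),v-x_i\rangle$, with bias $O(\varsigma^s)$ and variance $O(\varsigma^{-2})$. Subtracting the estimate for $v=0$ and dividing by $r$ gives the gradient.

Let the agents take turns, and choose $\varsigma$ to be a small constant times $\epsilon^{1/s}$. Averaging over $O(1+\alpha\epsilon^{-2-2/s})$ episodes and adding the known regularizer gives $\hat G_z$. It has bias at most $\epsilon$ and mean squared error at most $2\epsilon^2/\alpha$. In the polynomial case, take $s$ at least the degree and $\varsigma=1$, which removes the factor $\epsilon^{-2/s}$.

**Step 2: the implicit steps.** Each implicit step solves $F_f(z,\cdot)+\mu'(\cdot-c')$ for a feasible anchor $c'$ and some $\mu'\in[\eta,9]$. We show that accuracy $T^{-4}$ takes $\tilde O(1/\eta)$ episodes and costs each first-order agent $\tilde O(1)$. We use a Halpern iteration, analyzed as in [24].

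Define $J(v)$ by
$$J(v)=\mathcal P\big(v-F_f(z,J(v))/10\big).$$
By monotonicity, $J$ is nonexpansive. The defining equation is a contraction, which the agents can iterate by playing, starting from $v$. All its iterates lie within $\|v-J(v)\|$ of $J(v)$. Starting at $w_0=c'$, set
$$v_t=(1-\pi_t)w_t+\pi_tc',\qquad w_{t+1}=J(v_t),\qquad \pi_t=\max\Big\{\frac2{t+2},\frac{\mu'}{10}\Big\}.$$
Then
$$\|w_{t+1}-w_t\|\le\frac t{t+2}\|w_t-w_{t-1}\|+\frac{2\bar D}{(t+1)(t+2)}.$$
By induction, $\|w_{t+1}-w_t\|\le2\bar D/(t+1)$. Thus $\|v_t-J(v_t)\|=O(1/(t+1)+\mu')$. By (6) and Lipschitz continuity, every first-order gap during the computation of $J(v_t)$ has this order.

Once $t\ge20/\mu'$, the iteration contracts by the factor $1-\mu'/10$ toward the required solution. Hence $O(\log T/\mu')$ steps suffice. Each evaluation of $J$ is truncated after $O(\log T)$ episodes. By nonexpansiveness, the truncation errors accumulate at most additively, so their sum can be kept below $T^{-4}/2$. Summing the gaps proves the claim.

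**Step 3: one level.** Condition on the start of the level, and let $x^*$ solve (1). Put $\omega=\sqrt{\lambda\mu}\in[\epsilon,1]$ and
$$\|x\|_\star^2=\lambda^2\|z\|^2+\omega^2\|y\|^2.$$
Let $\hat g$ and $\tilde g$ be the two estimates in an iteration. Write $\tilde x=(\tilde z,\tilde y)$, and let $x^+$ be the next iterate. The projection inequalities give
$$\|z^+-z^*\|^2\le\|z-z^*\|^2-\|\tilde z-z\|^2+\tfrac{\alpha^2}{\lambda^2}\|\hat g-\tilde g\|^2-\tfrac{2\alpha}\lambda\langle\tilde g,\tilde z-z^*\rangle,$$
$$\|\tilde y-y^*\|^2\le\|y-y^*\|^2-\|\tilde y-y\|^2-\tfrac{2\alpha}\mu\langle G_f(\tilde x),\tilde y-y^*\rangle.$$
Multiply these by $\lambda^2$ and $\omega^2$, respectively. Since $\lambda=O(T)$, the inexact implicit step adds an error $O(T^{-3})=O(\alpha\epsilon^2)$. Monotonicity and $\lambda\ge\omega$ give
$$\lambda\langle G(\tilde x),\tilde x-x^*\rangle\ge\|\tilde x-x^*\|_\star^2,\qquad \|G_z(x)-G_z(\tilde x)\|\le\tfrac2\omega\|x-\tilde x\|_\star.$$
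As $\alpha=\omega/8$, Step 1 implies
$$\alpha^2\,\mathbb E\|\hat g-\tilde g\|^2\le\tfrac3{16}\mathbb E\|x-\tilde x\|_\star^2+12\alpha\epsilon^2.$$
The conditional bias of $\tilde g$ contributes at most $\alpha\|\tilde x-x^*\|_\star^2+\alpha\epsilon^2$. Combining these bounds,
$$\begin{aligned}\mathbb E\|x^+-x^*\|_\star^2&\le\mathbb E\Big[\|x-x^*\|_\star^2-\tfrac12\|x-\tilde x\|_\star^2-\alpha\|\tilde x-x^*\|_\star^2\Big]+O(\alpha\epsilon^2)\\&\le(1-\alpha/2)\,\mathbb E\|x-x^*\|_\star^2+O(\alpha\epsilon^2).\end{aligned}$$
The output $\hat x$ of the level therefore satisfies
$$\mathbb E\|\hat x-x^*\|_\star^2=O(\epsilon^2).\tag{7}$$

**Step 4: accumulated regularization.** Let
$$g=\big(\lambda(z^*-c_z),\ \mu(y^*-c_y)\big),$$
so that $x^*$ solves $F+g$. Use primes for quantities of the next level. The next regularizer, evaluated at $x^*$, equals $g+e$, where
$$e_z=\lambda(z^*-\hat z),\qquad e_y=\begin{cases}-\tfrac\mu2(y^*-c_y)&\text{in phase one},\\ \mu(y^*-\hat y)&\text{in phase two}.\end{cases}$$
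Let $u$ be the change in the solution. Adding the two optimality conditions gives $\lambda'\|u_z\|^2+\mu'\|u_y\|^2\le-\langle e,u\rangle$. Hence
$$\|u\|_{\star'}^2\le\|e_z\|^2+\frac{\lambda'}{\mu'}\|e_y\|^2.$$
In phase one, the last term is at most $\lambda'\mu'\bar D^2=\epsilon^2\bar D^2$. In phase two, the right side equals $\|\hat x-x^*\|_\star^2$. By (7), $\mathbb E\|u\|_{\star'}=O(\epsilon)$ in both phases.

Now $g'=g+e+(\lambda'u_z,\mu'u_y)$. Thus $g_z$ changes by $O(\epsilon)$ in expectation at each level, starting from $\|g_z\|\le\epsilon\bar D$. At the first level with $\mu=\eta$, we have $\|g_y\|\le\eta\bar D$. In phase two, $\mu/\omega=\eta/\epsilon$, so $g_y$ changes by $O(\eta)$ in expectation at each level. There are $O(\log T)$ levels, so at the last one
$$\mathbb E\|g_z\|=\tilde O(\epsilon),\qquad \mathbb E\|g_y\|=\tilde O(\eta).\tag{8}$$

**Step 5: regret.** At the last level, $\lambda\mu=1$. The exact solution $\bar y$ of the final implicit step satisfies
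$$\|\bar y-y^*\|\le\|\hat z-z^*\|/\mu=\lambda\|\hat z-z^*\|,$$
which has expectation $O(\epsilon)$ by (7). By (6), (8), and Lipschitz continuity, the zeroth-order gaps at the final profile are $\tilde O(\epsilon)$ in expectation.

Since $\mu=\eta/\epsilon$ at this level, we also have $\mathbb E\,\mu\|\bar y-c_y\|=\tilde O(\eta)$. Applying (6) to the first-order group shows that its final gaps are $\tilde O(\eta)$ in expectation.

It remains to count the earlier episodes. Gradient estimation takes $\tilde O(\epsilon^{-2-2/s})$ episodes in total. There are $\tilde O(1/\epsilon)$ implicit steps. Together they take $\tilde O(1/(\epsilon\eta))=\tilde O(\epsilon T)$ episodes, but cost each first-order agent only $\tilde O(1/\epsilon)$. Holding the final profile adds $\tilde O(\epsilon T)$ for a zeroth-order agent and $\tilde O(\eta T)=\tilde O(\epsilon^{-2})$ for a first-order agent. This proves the theorem. ∎
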